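# Reaching the Full-Softmax Optimum through a Constant Number of Index Refreshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual encoders are trained on hard negatives mined from an index of target embeddings. The index goes stale as the parameters change, and refreshing it means re-encoding all $N$ targets. We determine how many refreshes are needed. For any model class and data distribution, $m$ refreshes and about $N^{1/m}$ negatives per example suffice to come within $\epsilon$ of the best full-softmax cross-entropy in the class. The number of refreshes does not depend on the accuracy, the temperature, the model size or the number of gradient steps. The method trains $m$ dual encoders in sequence, each on a sampled loss that is convex in the scores, and combines them into a cascade. Its only optimization requirement is approximate minimization of these sampled losses. We prove that the exponent $1/m$ is optimal among methods with black-box access to the target encoder, whether one counts rounds of mining or encoder calls. We also prove that the guarantee is unattainable for a method that must return a single model from the class.

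## 1 INTRODUCTION

A dual encoder scores a query against a target by an inner product of two learned embeddings. The natural training objective is the cross-entropy of the softmax over all targets. With millions of targets, training uses a few negatives per example instead, mined from cached target embeddings (Karpukhin et al., 2020; Xiong et al., 2021). Two obstacles have stood in the way of an end-to-end guarantee for this procedure.

**Sampled losses are optimistic.** A model can have low loss against sampled negatives while giving high scores to rare targets that were never sampled. A contrast among $k$ candidates certifies at most $\log k$ nats (Poole et al., 2019), whereas identifying one target takes $\log N$.

**Tracking the model is expensive.** Existing analyses control this error by keeping the index close to the current parameters. Lindgren et al. (2021) re-encode a fraction of the targets at every step. Monath et al. (2023) maintain a dynamic tree and bound the gradient bias. To avoid re-encoding, they predict the new embeddings by regression, and they note that their guarantees do not survive this approximation. In these analyses, the re-encoding cost grows with the length of training.

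We show that the index does not have to track the model. Each model is trained against a fixed index, and its embeddings are then appended to that index. Our contributions are as follows.

**A guarantee for the ordinary sampled softmax.** With $m$ refreshes and fewer than $mN^{1/m}$ negatives per example, a cascade comes within $\log(m+1)$ nats of the best model in the class, plus the errors made in minimizing its sampled losses (Theorem 1). For 21 million targets, this means three refreshes, at most 825 negatives, and a gap of 1.39 nats.

**Matching the full softmax.** Damping the importance weights removes the gap, with the same $m$ refreshes and a loss that remains convex in the scores (Theorems 2 and 3). The class need not be convex or contain the true distribution. This is our main result.

**Lower bounds.** Consider a learner that may do unlimited computation on $K$ targets of its choice. We show that each refresh gains it only about $\log K$ nats in the worst case. This holds when a refresh may use many models in parallel (Theorem 4), and when the encoder calls may be scheduled arbitrarily (Theorem 5). The second bound covers streaming caches and regression-based re-encoding.

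## 2 BACKGROUND

Pairs $(x,y)$ of a data point and a target are drawn from a distribution $\mathcal D$, with $y\in\mathcal Y$ and $|\mathcal Y|=N\ge2$. A *scorer* is a bounded function $s(x,y)$. A dual encoder with parameters $\Theta=\{\theta,\phi\}$ and inverse temperature $\beta$ is the scorer $s_\Theta(x,y)=\beta\langle f_\theta(x),f_\phi(y)\rangle$. Define

$$Z_s(x)=\sum_{y'\in\mathcal Y}e^{s(x,y')},\qquad \ell(s;x,y)=\log Z_s(x)-s(x,y),\qquad \mathcal L(s)=\mathbb E\,\ell(s;x,y).$$

For a class $\mathcal S$ of scorers, let $\mathcal L^*=\inf_{s\in\mathcal S}\mathcal L(s)$. For a conditional distribution $Q$, let $\mathcal L(Q)=\mathbb E[-\log Q(y|x)]$. Logarithms are natural, and we drop $x$ from the notation when it is fixed.

A *refresh* runs the target encoder on all $N$ targets. We count every refresh, including the one that builds the index used at test time.

Theorems 1 and 2 hold for every class $\mathcal S$. The following standard conditions are used only to interpret the finite-sample bounds and to quantize the index.

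**Assumption 1 (Unit Norm).** Both encoders output unit vectors, so $|s_\Theta|\le\beta$.

**Assumption 2 (Lipschitz Encoders).** The parameters lie in a ball of radius $R$ in $\mathbb R^p$, and both encoders are $L$-Lipschitz in $\Theta$.

## 3 CASCADES OF SAMPLED LOSSES

This section gives our rule for combining models and applies it to the ordinary sampled softmax. All proofs are in the Supplement.

### 3.1 Combining the Stages

Stage $t$ has a loss $h_t(s;x,y)$, whose negatives are chosen using the earlier models $s_1,\dots,s_{t-1}$. It returns a model $s_t\in\mathcal S$ with error

$$\delta_t=H_t(s_t)-\inf_{s\in\mathcal S}H_t(s),\qquad\text{where } H_t(s)=\mathbb E\,h_t(s;x,y).$$

Set $h_0=0$ and $G_0=0$. The *cascade* charges each model only for the increase in its loss from the previous stage to its own:

$$G_t(y)=G_{t-1}(y)+h_t(s_t;y)-h_{t-1}(s_t;y),\qquad Q_t(y|x)\propto e^{-G_t(y)}.\tag{1}$$

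Computing $G_t$ needs the embeddings of all targets under $s_1,\dots,s_t$, and hence one refresh per stage.

**Proposition 1.** *For every $s\in\mathcal S$,*

$$\mathbb E\,G_m=H_m(s_m)+\sum_{t<m}\big[H_t(s_t)-H_t(s_{t+1})\big]\ \le\ H_m(s)+\sum_{t\le m}\delta_t .$$

So $G_m$ is on average as small as the best sampled loss, optimism included. The difficulty is to bound the normalizer $\sum_y e^{-G_m(y)}$. We will choose stage losses for which this sum is controlled for *every* sequence of models.

**Remark 1.** Global optimality is more than is needed. It suffices that each $s_t$ is as good as $s_{t+1}$ on stage $t$, and that $s_m$ is as good as the comparator $s$ on stage $m$.

### 3.2 The Ordinary Sampled Softmax

Let $k\ge2$ be an integer with $k^m\ge N$. At stage $t$, for each $j\le t$, draw independent negatives $y_{j,1},\dots,y_{j,k-1}$ from $Q_{j-1}(\cdot|x)$. Here $Q_0$ is uniform. Define

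$$B_t(s)=\sum_{j\le t}k^{t-j}\sum_{i<k}e^{s(y_{j,i})},\qquad h_t(s;y)=\mathbb E\left[-\log\frac{e^{s(y)}}{e^{s(y)}+B_t(s)}\right],\tag{2}$$

where the expectation is over the negatives. This is the usual sampled softmax, with the logit of each level-$j$ negative shifted by $(t-j)\log k$.

**Theorem 1.** *With the losses (2),* $\ \mathcal L(Q_m)\le\mathcal L^*+\log(m+1)+\sum_{t\le m}\delta_t$.

The term $\log(m+1)$ appears because a target that survives every stage contributes to $B_m$ at every level. We remove it next.

## 4 MATCHING THE FULL SOFTMAX

### 4.1 Damped Importance Weights

Fix a real $k>1$ with $k^m\le N$, and put $\lambda_t=k^t/N$. Let

$$\psi(u)=\begin{cases}e^u,&u\le0,\\ 1+u,&u\ge0.\end{cases}$$

Stage $t$ assigns a *sampling rate* $v_t(y)>0$ to each target, depending on $x$. For a scorer $s$, let $b_t(s)$ be the unique solution of

$$\sum_y v_t(y)\,\psi\big(s(y)-\log v_t(y)-b\big)=1.\tag{3}$$

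If $\psi$ were the exponential, the solution would be $\log Z_s$. The linear branch damps targets whose probability exceeds their sampling rate, which makes $b_t$ estimable from a small sample. The stage loss is

$$h_t(s;y)=\psi\big(b_t(s)+\log\lambda_t-s(y)\big).\tag{4}$$

The cascade is again (1). The rates start uniform and grow on the targets that the cascade has not ruled out:

$$v_1=\lambda_1,\qquad v_{t+1}=v_t+(\lambda_{t+1}-\lambda_t)\,\alpha_t,\qquad \alpha_t=\min\{1,e^{1-G_t}\}.\tag{5}$$

**Proposition 2.** *For every $x$ and every scorer $s$:*

1. *$b_1(s)\le\dots\le b_m(s)\le\log Z_s$.*
2. *$h_t$ is convex in $s$ and 2-Lipschitz in the supremum norm.*
3. *$0<G_1\le\dots\le G_m$, and $\lambda_t\alpha_t\le v_t\le\lambda_t$.*

### 4.2 Mass of the Cascade

The core of the analysis is an invariant for the potential

$$\Phi(g)=\begin{cases}1-\log g,&0<g\le1,\\ e^{1-g},&g\ge1.\end{cases}$$

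**Proposition 3.** *For arbitrary scorers $s_1,\dots,s_m$, every $x$ and every $1\le t\le m$,*

$$\sum_y\Phi(G_t(y))\le 1/\lambda_t .$$

*Consequently, $\sum_ye^{1-G_t(y)}\le N/k^t$, and the total rate $|v_t|=\sum_yv_t(y)$ is at most $tk$.*

The first consequence normalizes the cascade. The second shows that each stage needs a number of negatives proportional to $k$ rather than $N$.

**Theorem 2.** *With the losses (4), for every $s\in\mathcal S$,*

$$\mathcal L(Q_m)\le\mathbb E\max\big\{\ell(s;x,y),\ \log N-m\log k\big\}+\sum_{t\le m}\delta_t.\tag{6}$$

*In particular, if $k=N^{1/m}$, then $\mathcal L(Q_m)\le\mathcal L^*+\sum_{t\le m}\delta_t$.*

Each refresh thus lowers the guaranteed loss by $\log k$ nats, until it reaches the loss of the comparator.

### 4.3 Sampling Error of the Stage Loss

Draw $r$ independent negatives $y_1,\dots,y_r$ from $v_t/|v_t|$. Define $\hat b_t$ and the sampled loss $\hat h_t$ by

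$$\frac{|v_t|}{r}\sum_{i\le r}\psi\big(s(y_i)-\log v_t(y_i)-\hat b_t\big)=1,\qquad \hat h_t(s;y)=\psi\big(\hat b_t+\log\lambda_t-s(y)\big).\tag{7}$$

Evaluating or differentiating $\hat h_t$ encodes only $r+1$ targets and solves one scalar equation. Let $\Lambda=1+2\beta+2\log N$.

**Proposition 4.** *The loss $\hat h_t$ is convex and 2-Lipschitz in $s$. If $|s|\le\beta$, then $0<\hat h_t\le\Lambda$ and*

$$\mathbb E\,|\hat h_t(s;y)-h_t(s;y)|\le2\Lambda^{3/2}\sqrt{tk/r}.$$

### 4.4 Complete Training Algorithm

> **Algorithm 1: Cascade Training**
>
> For $t=1,\dots,m$:
>
> 1. Draw $n_0$ fresh training pairs.
> 2. For each pair, compute $v_t(\cdot|x)$ from the cached embeddings of $s_1,\dots,s_{t-1}$, and draw $r$ negatives.
> 3. Find $s_t\in\mathcal S$ that minimizes the average of $\hat h_t$ over these examples to within $\epsilon/(4m)$.
> 4. Encode all targets with $s_t$ and append the embeddings to the index.
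>
> Return $Q_m$.

**Theorem 3.** *Let $\epsilon,\gamma\in(0,1)$. Suppose that $|s|\le\beta$ for all $s\in\mathcal S$, and that $\mathcal S$ has a supremum-norm cover of size $\mathcal N$ and radius $\epsilon/(32m)$. Take*

$$r\ge\frac{256\,m^3\Lambda^3}{\epsilon^2}\,k,\qquad n_0\ge\frac{32\,m^2\Lambda^2}{\epsilon^2}\log\frac{2m\mathcal N}{\gamma}.$$

*Then Algorithm 1 makes $m$ refreshes and, with probability at least $1-\gamma$, has $\sum_t\delta_t\le\epsilon$. For $k=N^{1/m}$, this gives*

$$\mathcal L(Q_m)\le\mathcal L^*+\epsilon .$$

*Under Assumptions 1 and 2, one may take $\log\mathcal N\le p\log(1+128m\beta LR/\epsilon)$.*

All factors other than $k$ are polynomial in $\beta$. With $m=2$, one round of mining and the final indexing suffice, using about $\sqrt N$ negatives. With $m=\lceil\log N\rceil$, the number of negatives is polynomial in $\beta$, $\log N$ and $1/\epsilon$.

**Remark 2.** If the scores are linear in $\Theta$ over a convex set, as for a linearized network, then step 3 is a convex Lipschitz problem. Subgradient descent solves it, and no optimization oracle is needed.

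**Remark 3.** The cached embeddings never change, so static trees can replace the dynamic ones of Monath et al. (2023). Under Assumption 1, replace each cached embedding by a cluster representative within distance $\rho$. Proposition 3 still holds, because it allows arbitrary scorers. The identity in Proposition 1 has $2m-1$ terms, and each changes by at most $2\beta\rho$. So (6) increases by at most $4m\beta\rho$. Sums over targets become sums over the cells of the common refinement of the clusterings.

## 5 LOWER BOUNDS

We give the learner more power than Algorithm 1 uses.

**Definition 1 (Black-Box Learner).** The learner knows the parameter set and the data point encoder, and receives $n\ge1$ training pairs. It learns about the targets through two operations.

- A *call* $(\phi,y)$ returns $f_\phi(y)$.
- A *load* of $y$ returns the entire function $\phi\mapsto f_\phi(y)$.

The positive targets are loaded for free, and at most $K\ge1$ others may be loaded. The learner may use randomness and unlimited computation. It outputs any conditional distribution $Q$ determined by what it has seen.

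An *$m$-refresh learner of width $W$* works in $m$ rounds and then stops. In each round it loads targets adaptively, then selects $W$ parameter values and calls them on every target.

Algorithm 1 has width one, with $n=mn_0$ and $K\le nr$. Write $\omega=\lceil1+\log N\rceil$.

### 5.1 Rounds of Mining

**Theorem 4.** *Suppose $N\ge\omega n(8mK)^m$. There is a distribution over problems with unit-norm encoders, $\beta=\log N$ and $(8mW)^m$ parameter values, on which every $m$-refresh learner of width $W$ has, with probability at least $1/2$,*

$$\mathcal L(Q)-\mathcal L^*\ \ge\ \log N-m\log(8mK)-\log(\omega n)-4 .$$

Excess loss at most $1$ therefore requires $K\ge(N/(e^5\omega n))^{1/m}/(8m)$. Fix $m$ and let $W$ be polynomial in $N$. On these problems, Theorem 3 succeeds with $n=\operatorname{polylog}N$ and $K=N^{1/m}\operatorname{polylog}N$. The two bounds match up to polylogarithmic factors. In particular, a wider static index cannot replace a round of mining.

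### 5.2 Encoder Calls

**Theorem 5.** *Let $q=32nK\omega^2$, and suppose $N\ge40\omega q$. There is a distribution over problems with unit-norm encoders of dimension $O(\log N)$, $\beta=4\log N$ and $N^3$ parameter values, with the following property. Let $0\le c\le N$. Every learner that makes at most $cN$ calls, in any adaptive order, has*

$$\mathbb E[\mathcal L(Q)-\mathcal L^*]\ \ge\ \log N-c\log q-2 .$$

*If its output must be the softmax of a single model in the class, then for every such $c$,*

$$\mathbb E[\mathcal L(Q)-\mathcal L^*]\ \ge\ \log N-\log q-2 .$$

For fixed $m$ and $nK\le N^{1/m}\operatorname{polylog}N$, constant excess loss requires $(m-o(1))N$ calls. Algorithm 1 makes $mN$. So partial refreshes and learned predictions of embeddings cannot improve even the leading constant in the worst case.

The second bound explains why we combine models. For $m\ge2$ and the same budget of loads, a single model keeps excess loss $(1-1/m-o(1))\log N$ even after $N$ refreshes. The cascade reaches excess loss $\epsilon$ after $m$.

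**Remark 4.** Place the finitely many parameter values at vertices of $\{0,1\}^p$, and make the encoders constant on the ball of radius $1/4$ around each. Both constructions then satisfy Assumptions 1 and 2 with $L=4$. Calls that also return gradients reveal nothing further.

## 6 RELATED WORK

**Stale Embeddings and Negative Sampling.** Importance sampling for the softmax is studied by Bengio and Senécal (2008) and Rawat et al. (2019). Zhang and Stratos (2021) and Monath et al. (2023) analyze the gradient bias of hard negatives. Monath et al. (2024) prove generalization bounds for networks that correct stale embeddings. The negative cache of Lindgren et al. (2021) converges to a stationary point, with a number of corpus passes that grows with the accuracy. Yuan et al. (2022) and Yau et al. (2024) avoid an index, but their bounds contain factors exponential in $\beta$. These convergence results concern stationary points of one model, whereas ours compares a cascade with the best model. To our knowledge, no earlier result reaches the full-softmax optimum with a bounded number of refreshes and a sublinear number of negatives.

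**Iterated Mining and Boosting.** Mining in a few rounds is common practice (Xiong et al., 2021), as is keeping negatives from earlier rounds (Sun et al., 2022). The closest algorithm is DrBoost (Lewis et al., 2022). It trains dual encoders in sequence on the negatives of the current ensemble and adds their scores, and it is supported by experiments. Rule (1) adds differences of losses instead, which is what makes the errors telescope. Our stage structure also resembles the tournament reductions of Beygelzimer et al. (2009).

**Contrastive Density Estimation.** The exchangeability step in the proof of Theorem 1 is the standard argument behind the InfoNCE bound (Poole et al., 2019; Lawson et al., 2019). Products of learned density ratios appear in Grover and Ermon (2018) and Rhodes et al. (2020). The function $\psi$ and the capped weights $\alpha_t$ are those of MadaBoost (Domingo and Watanabe, 2000). Equation (3) is a shortfall risk in the sense of Föllmer and Schied (2002), and its sampled form is related to truncated importance sampling (Ionides, 2008). The new ingredients here are rule (1), the rates (5), and the invariant of Proposition 3.

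**Passes versus Memory.** Building on Clarkson (1995), Assadi et al. (2019) solve $d$-dimensional linear programs in $O(dm)$ passes with about $N^{1/m}$ memory. Our number of passes has no dimension factor, at the price of an output outside the class. Głuch and Urbanke (2021) learn from random counterexamples in polylogarithmically many rounds, for realizable binary classification. Nested random sets, which we use in Theorem 4, are also used by Karbasi and Larsen (2024) to bound the parallelism of boosting.

## 7 CONCLUSION

Full-softmax learning over $N$ targets reduces to $m$ sampled problems with about $N^{1/m}$ negatives each, separated by one refresh apiece. The reduction holds for any model class, and its exponent is optimal for black-box learners. The number of refreshes is governed by $\log N/\log k$, however far the embeddings move during training.

# Supplemental Material

## A CASCADES OF SAMPLED LOSSES

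### A.1 Proof for §3.1: Combining the Stages

*Proof of Proposition 1.* By (1), $\mathbb E\,G_m=\sum_{t\le m}[H_t(s_t)-H_{t-1}(s_t)]$ with $H_0=0$. Regrouping the terms gives the identity. Since $s_{t+1}\in\mathcal S$, we have $H_t(s_t)-H_t(s_{t+1})\le\delta_t$. Also $H_m(s_m)\le H_m(s)+\delta_m$. ∎

### A.2 Proof for §3.2: The Ordinary Sampled Softmax

*Proof of Theorem 1.* Fix $x$ and let $A_t=\sum_ye^{-G_t(y)}$, so $A_0=N$. Use the same negatives for all stages, and put $B_0=0$. For $w=e^{s_t}$ and $B_j=B_j(s_t)$,

$$B_t=kB_{t-1}+\sum_{i=1}^{k-1}w(y_{t,i}).$$

Hence $h_t\ge h_{t-1}$ and $G_t\ge0$.

Draw one more independent sample $y_{t,0}\sim Q_{t-1}$. By Jensen's inequality,

$$\frac{A_t}{A_{t-1}}=\sum_yQ_{t-1}(y)\exp\mathbb E\log\frac{w(y)+B_{t-1}}{w(y)+B_t}\le\mathbb E\,\frac{w(y_{t,0})+B_{t-1}}{\sum_{i=0}^{k-1}\big(w(y_{t,i})+B_{t-1}\big)}=\frac1k .$$

The last equality holds because $y_{t,0},\dots,y_{t,k-1}$ are i.i.d. and independent of $B_{t-1}$. Therefore $A_m\le1$, and $A_m\le k^{-(m-j+1)}A_{j-1}$ for every $1\le j\le m$.

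Now take any $s\in\mathcal S$. Since $G_{j-1}\ge0$, we have $Q_{j-1}(y)\le1/A_{j-1}$, and so

$$A_m\,\mathbb E B_m(s)\le\sum_{j\le m}A_m\,k^{m-j+1}\frac{Z_s}{A_{j-1}}\le mZ_s .$$

Using Jensen's inequality again, together with $Z_se^{-s(y)}\ge1$,

$$\log A_m+h_m(s;y)\le\log\big(1+mZ_se^{-s(y)}\big)\le\ell(s;x,y)+\log(m+1).$$

Finally, $\mathcal L(Q_m)=\mathbb E\log A_m+\mathbb E\,G_m$. Apply Proposition 1 and take the infimum over $s$. ∎

## B MATCHING THE FULL SOFTMAX

### B.1 Proof for §4.1: Damped Importance Weights

*Proof of Proposition 2.* The function $\psi$ is positive, increasing, convex and 1-Lipschitz. It satisfies $\psi(u)\le e^u$ and $\psi(u)-\psi'(u)=u_+$, where $u_+=\max\{u,0\}$. Write $F_t(s,b)$ for the left side of (3). As a function of $b$, it decreases continuously and strictly from $\infty$ to $0$, so the root is unique.

1. The map $v\mapsto v\psi(z-\log v)$ has derivative $(z-\log v)_+\ge0$ and is at most $e^z$. Since $v_t\le v_{t+1}$, we get $F_t(s,b)\le F_{t+1}(s,b)\le Z_se^{-b}$. This orders the roots as claimed.

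2. The epigraph of $b_t$ is $\{(s,b):F_t(s,b)\le1\}$, which is convex because $F_t$ is jointly convex. Moreover, $b_t$ is monotone in $s$, and $b_t(s+a)=b_t(s)+a$ for constants $a$. Thus $b_t$ is 1-Lipschitz in the supremum norm. The claims for $h_t$ follow from (4).

3. By part 1 and $\lambda_t>\lambda_{t-1}$, we have $h_t\ge h_{t-1}$. Also $h_1>0$. So $G_t$ is positive and nondecreasing in $t$, and $\alpha_t$ is nonincreasing. The bound $v_t\le\lambda_t$ follows from $\alpha_t\le1$. The bound $v_t\ge\lambda_t\alpha_t$ holds at $t=1$, and it implies $v_{t+1}\ge\lambda_{t+1}\alpha_t\ge\lambda_{t+1}\alpha_{t+1}$. ∎

### B.2 Proofs for §4.2: Mass of the Cascade

*Proof of Proposition 3.* We use induction on $t$. The identity $\Phi(\psi(u))=\psi(-u)$ gives

$$\lambda_1\sum_y\Phi(G_1(y))=\sum_y\lambda_1\,\psi\big(s_1(y)-\log\lambda_1-b_1(s_1)\big)=1 .$$

For $t\ge2$, put

$$Z'=e^{b_{t-1}(s_t)},\qquad Z''=e^{b_t(s_t)},\qquad B'=\lambda_{t-1}Z',\qquad B''=\lambda_tZ''.$$

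Proposition 2 gives $Z'\le Z''$, so $B'\le B''$. Fix a target $y$, write $w=e^{s_t(y)}$ and $\alpha=\alpha_{t-1}(y)$, and define

$$C_y(V)=V\,\psi\big(\log(w/V)\big),\qquad V>0.$$

Its derivative is $C_y'(V)=(\log(w/V))_+$. Hence $C_y$ is nondecreasing and concave.

*Step 1: bounding the change in potential.* For $V\in[B',B'']$, let

$$g(V)=G_{t-1}(y)+\psi(\log(V/w))-\psi(\log(B'/w)).$$

This function increases from $g(B')=G_{t-1}(y)$ to $g(B'')=G_t(y)$. Put $\sigma=Vg'(V)=\min\{1,V/w\}$, so that $\log(1/\sigma)=C_y'(V)$. Since $\Phi$ is continuously differentiable,

$$\frac{d}{dV}\big[V\Phi(g(V))\big]=\Phi(g)+\sigma\Phi'(g)=\begin{cases}e^{1-g}(1-\sigma),&g\ge1,\\ 1-\log g-\sigma/g,&g\le1.\end{cases}$$

Apply $1-a\le\log(1/a)$, with $a=\sigma$ in the first case and $a=\sigma/g$ in the second. In both cases the derivative is at most $\min\{1,e^{1-g}\}\log(1/\sigma)$. Since $g\ge G_{t-1}(y)$, this is at most $\alpha C_y'(V)$. Integrating over $[B',B'']$,

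$$B''\Phi(G_t(y))-B'\Phi(G_{t-1}(y))\le\alpha\big[C_y(B'')-C_y(B')\big].\tag{8}$$

*Step 2: comparing with the sampling rates.* Put $V'=Z'v_{t-1}(y)$, $V''=Z''v_t(y)$ and $\Delta=B''-B'$. Proposition 2 gives $V'\le B'$ and $v_{t-1}(y)-\alpha\lambda_{t-1}\ge0$. By (5),

$$V''-\alpha B''=Z''\big(v_{t-1}(y)-\alpha\lambda_{t-1}\big)\ge Z'\big(v_{t-1}(y)-\alpha\lambda_{t-1}\big)=V'-\alpha B'.$$

Thus $V''\ge V'+\alpha\Delta$. Using concavity twice and then monotonicity,

$$\begin{aligned}\alpha\big[C_y(B'')-C_y(B')\big]&\le C_y(B'+\alpha\Delta)-C_y(B')\\&\le C_y(V'+\alpha\Delta)-C_y(V')\ \le\ C_y(V'')-C_y(V').\end{aligned}\tag{9}$$

*Step 3: summing over targets.* Equation (3) for the scorer $s_t$, at stages $t-1$ and $t$, says that

$$\sum_yC_y\big(Z'v_{t-1}(y)\big)=Z',\qquad \sum_yC_y\big(Z''v_t(y)\big)=Z''.$$

Combining (8) and (9) and summing over $y$ therefore gives

$$Z''\Big(\lambda_t\sum_y\Phi(G_t(y))-1\Big)\le Z'\Big(\lambda_{t-1}\sum_y\Phi(G_{t-1}(y))-1\Big)\le0 .$$

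This completes the induction.

For the consequences, note that $\Phi(g)\ge e^{1-g}$ for all $g>0$. Indeed, on $(0,1]$ the difference has derivative $e^{1-g}-1/g\le0$, and it vanishes at $g=1$. Hence

$$\sum_y\alpha_t(y)\le\sum_ye^{1-G_t(y)}\le1/\lambda_t .$$

Finally, $|v_1|=k$, and (5) gives $|v_{t+1}|\le|v_t|+k-1$. ∎

*Proof of Theorem 2.* By Proposition 3,

$$-\log Q_m(y|x)\le G_m(y)-1-\log\lambda_m .$$

By Proposition 2 and $\psi(u)\le1+u_+$,

$$h_m(s;y)\le1+\big(\ell(s;x,y)+\log\lambda_m\big)_+ .$$

Proposition 1 now gives

$$\mathcal L(Q_m)\le\mathbb E\big(\ell(s;x,y)+\log\lambda_m\big)_+-\log\lambda_m+\sum_t\delta_t ,$$

which is (6). If $k^m=N$, the maximum in (6) equals $\ell(s;x,y)$, since $\ell\ge0$. ∎

### B.3 Proof for §4.3: Sampling Error of the Stage Loss

*Proof of Proposition 4.* Convexity and the Lipschitz bound follow exactly as in Proposition 2.

Write $v=v_t$ and $z(y)=s(y)-\log v(y)$. Since $1/N\le v(y)\le1$, we have $z(y)\in[-\beta,\beta+\log N]$ and $1\le|v|\le N$. Let $\hat F(b)$ be the left side of the first equation in (7), with $b$ in place of $\hat b_t$.

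Both $\hat F(b)$ and $F_t(s,b)$ equal $|v|$ times an average of values $\psi(z(y)-b)$. Since $\psi(-\log|v|)=1/|v|$, both roots lie in the interval

$$I=\log|v|+[-\beta,\ \beta+\log N].$$

In particular, $\hat h_t\le\psi(2\beta+2\log N)=\Lambda$.

For $b\in I$, we have $\psi(z(y)-b)\le\Lambda$, and hence $\psi'(z(y)-b)\ge\psi(z(y)-b)/\Lambda$. So $\log\hat F$ has derivative at most $-1/\Lambda$ on $I$. The length of $I$ is at most $\Lambda$, and therefore

$$|\hat b_t-b_t|\le\Lambda\min\{1,|\log\hat F(b_t)|\}\le2\Lambda\,|\hat F(b_t)-1|.$$

The variable $\hat F(b_t)$ is an average of $r$ independent terms with mean $1$ and values in $[0,|v|\Lambda]$. Its variance is at most $|v|\Lambda/r\le tk\Lambda/r$. The claim follows from the Cauchy–Schwarz inequality and the fact that $\psi$ is 1-Lipschitz. ∎

### B.4 Proof for §4.4: Complete Training Algorithm

*Proof of Theorem 3.* Condition on the stages before $t$. The $n_0$ examples of stage $t$, together with their negatives, are then i.i.d. Let $\hat H_t$ be the average of $\hat h_t$ over them. Three errors separate $\hat H_t$ from $H_t$.

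- By Hoeffding's inequality, with probability at least $1-\gamma/m$, we have $|\hat H_t-\mathbb E\hat H_t|\le\epsilon/(8m)$ on the whole cover.
- Both $\hat H_t$ and $\mathbb E\hat H_t$ are 2-Lipschitz, so passing from the cover to $\mathcal S$ adds at most $\epsilon/(8m)$.
- By Proposition 4 and the choice of $r$, we have $|\mathbb E\hat H_t-H_t|\le\epsilon/(8m)$ on $\mathcal S$.

Thus $\sup_{\mathcal S}|\hat H_t-H_t|\le3\epsilon/(8m)$, and

$$\delta_t\le\frac{\epsilon}{4m}+\frac{6\epsilon}{8m}=\frac\epsilon m .$$

A union bound over the stages and Theorem 2 give the result.

Under Assumptions 1 and 2, $|s_\Theta-s_{\Theta'}|\le2\beta L\|\Theta-\Theta'\|$. A subset of a ball of radius $R$ in $\mathbb R^p$ has a cover of radius $\rho$ and size at most $(1+2R/\rho)^p$. Take $\rho=\epsilon/(64m\beta L)$. ∎

## C LOWER BOUNDS

Both proofs compare the real run with a *shadow run*, which has the same training pairs and random coins but receives simplified answers. Without loss of generality, the learner respects its budgets on every sequence of answers.

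### C.1 Proof for §5.1: Rounds of Mining

*Proof of Theorem 4.* Put $q=8mK$, $J=8mW$ and $A=\lfloor N/(\omega nq^m)\rfloor\ge1$.

*Construction.* Choose a uniformly random chain $\mathcal Y=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_{m+1}$ with

$$|Y_j|=A\omega n\,q^{m-j}\quad(1\le j\le m),\qquad |Y_{m+1}|=\omega n .$$

Independently, choose a uniform key $\kappa\in[J]^m$. There is one data point, whose embedding is the scalar $1$. Its positive target has the uniform distribution $P$ on $Y_{m+1}$.

The parameter set is $[J]^m$. Let $j(\phi)$ be the length of the longest common prefix of $\phi$ and $\kappa$, and set

$$f_\phi(y)=\begin{cases}+1,&y\in Y_{j(\phi)+1},\\-1,&\text{otherwise.}\end{cases}$$

The parameter $\phi=\kappa$ shows that

$$\mathcal L^*\le\log(\omega n+Ne^{-2\beta})\le\log(\omega n)+1/N .$$

*What the learner sees.* Let $T$ be the set of training positives. Loading a member of $T$ returns the constant $+1$. For $j\le m$, loading $y\in Y_j\setminus Y_{j+1}$ returns a function that depends only on $j$ and $\kappa_1,\dots,\kappa_j$.

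Let $\mathcal F_t$ be the information consisting of the coins, the training pairs, the sets $Y_1,\dots,Y_t$, and $\kappa_1,\dots,\kappa_t$. In round $t$ of the shadow run, answer loads as though $Y_t=\dots=Y_{m+1}=T$. Answer the refresh with $j(\phi)$ replaced by $\min\{j(\phi),t-1\}$. By induction, all requests in round $t$ are determined by $\mathcal F_{t-1}$, and the shadow output $Q^\circ$ is determined by $\mathcal F_m$.

The two runs agree unless, in some round $t$, the shadow run loads a member of $Y_t\setminus T$ or refreshes a parameter with $j(\phi)\ge t$. Given the training pairs, the chain is uniform among chains with $T\subseteq Y_{m+1}$. So given $\mathcal F_{t-1}$, the set $Y_t\setminus T$ is a uniformly random subset of $Y_{t-1}\setminus T$ of density at most $1/q$. Also, $\kappa_t$ is uniform. The runs therefore disagree with probability at most

$$m\,(K/q+W/J)=1/4 .$$

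*The loss.* Let $U=Y_{m+1}\setminus T$. Given $\mathcal F_m$, it is a uniformly random subset of $Y_m\setminus T$ of density at most $1/A$. So $\mathbb E\,Q^\circ(U)\le1/A$. By Markov's inequality, with probability at least $1/2$ the runs agree and $Q(U)\le4/A$.

We have $P(U)\ge1-1/\omega$ and $\log A\le\omega$. On the event above, data processing with the indicator of $U$ gives

$$\mathcal L(Q)-\log(\omega n)=\mathrm{KL}(P\|Q)\ge P(U)\log\frac1{Q(U)}-\log2\ \ge\ \log\frac A8-1 .$$

Finally, $A\ge N/(2\omega nq^m)$ and $\log16+1+1/N\le4$. ∎

### C.2 Proof for §5.2: Encoder Calls

*Proof of Theorem 5.* Put $M=N^3$ and $D=4n\omega$.

*Construction.* Choose the following independently and uniformly: labels $\pi(y,j)\in[q]$ for all $y\in\mathcal Y$ and $j\in[M]$; targets $y_1,\dots,y_D\in\mathcal Y$; and an index $j^*\in[M]$. To draw a pair from $\mathcal D$, pick $i\in[D]$ uniformly and return $x=\pi(y_i,\cdot)\in[q]^M$ with target $y_i$.

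Fix unit vectors $e_0,\dots,e_q$ of dimension $O(\log q)$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability. Parameter $j\in[M]$ encodes $x$ as $e_{x_j}$ and $y$ as $e_{\pi(y,j)}$, with one exception. Parameter $j^*$ encodes $y$ as $e_0$ if $y\notin\{y_1,\dots,y_D\}$ and $\pi(y,j^*)=\pi(y_i,j^*)$ for some $i$.

Under $j^*$, the expected number of other targets that share the positive's embedding is at most $D/q$. All remaining targets score at least $\beta/2$ below the positive. Hence

$$\mathbb E\,\mathcal L^*\le D/q+Ne^{-\beta/2}\le1/8 .$$

*The shadow run.* Answer all requests without applying the exception. Then $j^*$ is independent of the labels, the $y_i$ and the shadow run taken together. The runs can differ in only two ways.

First, the shadow run may call parameter $j^*$. This has probability at most $cN/M\le1/N$.

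Second, it may load a target to which the exception applies. By the Chernoff bound, except with probability $N^2e^{-M/(3q)}\le1/N$, every two distinct rows of $\pi$ agree in at most $2M/q$ columns. So this second event has probability at most $2KD/q+1/N$.

In total, the runs disagree with probability at most

$$\frac1{4\omega}+\frac2N\le\frac1{2\omega}.\tag{10}$$

*The loss in the shadow run.* Let $Q^\circ$ be any predictor determined by the shadow transcript, including the coins. With probability at least $1-n/D$, the index $i$ of a test pair differs from all training indices. In that case $y_i$ is uniform on $\mathcal Y$, independently of $\pi$ and the transcript.

Condition on the transcript. The unrevealed labels remain independent and uniform. Let $U$ be the set of unloaded targets, so $|U|\ge N-K-n$. Let $c_y$ be the number of revealed labels of $y\in U$, so $\sum_{y\in U}c_y\le cN$. Let $\nu(y)$ be the average of $Q^\circ(y|x)$ over uniform $x\in[q]^M$, so $\sum_y\nu(y)=1$.

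The row $\pi(y,\cdot)$ has density at most $q^{c_y}$ with respect to the uniform distribution. Jensen's inequality therefore gives, for $y\in U$,

$$\mathbb E\big[-\log Q^\circ(y\,|\,\pi(y,\cdot))\big]\ge-c_y\log q-\log\nu(y).$$

Losses on loaded targets are nonnegative. Averaging over uniform $y$, the loss is at least

$$\frac{|U|}{N}\log|U|-c\log q\ \ge\ \log N-c\log q-\frac{(K+n)\omega}{N}.$$

The inequality uses the tangent to the convex function $a\log a$ at $a=N$. The last term is at most $1/16$. Repeated indices reduce the bound by at most $(n/D)\log N\le1/4$. Thus

$$\mathbb E\,\mathcal L(Q^\circ)\ge\log N-c\log q-5/16 .\tag{11}$$

*The loss in the real run.* Let $\bar Q$ be the equal mixture of the learner's output $Q$ and the uniform distribution. Then $\mathcal L(Q)\ge\mathcal L(\bar Q)-\log2$ and $0\le\mathcal L(\bar Q)\le\omega$. Apply (11) to the shadow version of $\bar Q$. By (10), passing to the real run lowers the expected loss by at most $1/2$. Since

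$$5/16+1/2+\log2+1/8<2,$$

the first claim follows.

*A single model.* The parameter output by the shadow run equals $j^*$ with probability $1/M$. By the Chernoff bound, except with probability $Mq\,e^{-N/(8q)}\le1/N$, every label occurs at least $N/(2q)$ times in every column of $\pi$. In that case, every parameter $j\ne j^*$ has loss at least $\log(N/(2q))$, because all targets with the positive's label receive the same score.

Combining these events with (10), the real output has at least this loss except with probability $1/(4\omega)+4/N\le1/(2\omega)$. Its expected excess loss is therefore at least

$$\log(N/q)-\log2-1/2-1/8\ \ge\ \log N-\log q-2 .\qquad∎$$

## D LIMITATIONS

For deep encoders, the stage problems are not convex in the parameters. Our upper bounds reduce full-softmax learning to these problems, and do not show that gradient descent solves them.

The cascade stores $m$ embeddings per target, and its score is not a single inner product. Without the clustering of Remark 3, it computes $mN$ inner products for each query, as exhaustive mining over such an index would. Theorem 5 rules out a single model from the class. It leaves open whether $m$ concatenated embeddings with one inner product can achieve the same guarantee.

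The lower bounds are worst-case and black-box, so they do not preclude savings from the structure of a particular architecture. They match the upper bound in the exponent when the sample size, $\beta$ and $\log\mathcal N$ are $N^{o(1)}$. The polynomial factors in Theorem 3 are large and have not been optimized. We report no experiments.
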